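\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\vol}{vol}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cP{\mathcal{P}}
\def\cT{\mathcal{T}}
\def\phiin{\phi_{\mathrm{in}}}
\def\phiout{\phi_{\mathrm{out}}}

\begin{document}
\title{Partitioning into Nested Expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\rho(k)$ be the order $k$ conductance constant of a graph $G$. Oveis Gharan and Trevisan showed that, for each $k$, the vertices of $G$ can be partitioned into at most $k$ sets whose inside conductance is at least $\rho(k+1)$ and whose outside conductance is at most $\rho(k)$, up to factors polynomial in $k$. Their partitions for different values of $k$ need not fit together. The earlier partitions of Tanaka do form a hierarchy, but lose factors exponential in $k$. We ask whether a hierarchy must pay this price, and we show that it need not.

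We prove that every graph has a sequence of partitions $\Pi_1,\Pi_2,\ldots$, each refining the previous one, such that $\Pi_k$ has at most $k$ parts and both conductance bounds hold up to a factor $O(k^9\log(2k))$. No gap is assumed, and the loss does not depend on the size of the graph. With a polylogarithmic additional loss the sequence can be found in polynomial time. In contrast, recursive bisection along exact sparsest cuts can lose $2^{\Omega(k)}$.

If a set of vertices that contains no cluster may be left uncovered, we determine the optimal loss. One laminar family then serves all $k$, losing $O(\log(2k))$ in the inside conductance and $O(1)$ in the outside conductance. The logarithm is needed even for a single $k$, and it disappears whenever $\rho(k+1)/\rho(k)$ exceeds a universal constant.
\end{abstract}

\section{Introduction}
A clustering is seldom wanted at one resolution only. The number of clusters is usually unknown, and large clusters are often made of smaller ones. For this reason many graph clustering methods, such as the recursive algorithms of \cite{SM00,KVV04}, return a hierarchy of partitions. In this paper we study how good all the levels of a hierarchy can be at the same time.

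Let $G=(V,E)$ be a connected undirected graph with $n$ vertices and edge weights $w\geq 0$. Loops are allowed. The volume $\vol(S)$ of a set $S\subseteq V$ is the sum of the weighted degrees of its vertices. The \emph{outside conductance} and the \emph{inside conductance} of a nonempty set $P$ are
\[
\phi(P):=\frac{w(P,V-P)}{\vol(P)},\qquad
h(P):=\min_{\emptyset\neq X\subsetneq P}\frac{w(X,P-X)}{\min\{\vol(X),\vol(P-X)\}},
\]
with $h(P)=\infty$ if $|P|=1$. Volumes are always measured in $G$. Hence $h(P)$ is a lower bound on the conductance of the induced subgraph $G[P]$.

\begin{definition}[\cite{OT14}]
A family of disjoint sets is a \emph{$(\phiin,\phiout)$-clustering} if each of its members $P$ has $h(P)\geq\phiin$ and $\phi(P)\leq\phiout$.
\end{definition}

The benchmark for both parameters is the sequence
\[
\rho(k):=\min_{\text{disjoint nonempty }A_1,\ldots,A_k}\ \max_i\phi(A_i).
\]
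Any $k$ disjoint sets have $\phiout\geq\rho(k)$, and any partition into at most $k$ sets has $\phiin\leq\rho(k+1)$ (Fact~\ref{fact:dual}). Oveis Gharan and Trevisan proved that both limits can be approached together.

\begin{theorem}[Oveis Gharan and Trevisan \cite{OT14}]\label{thm:OT}
For every $k<n$ there is a partition of $V$ into $\ell\leq k$ sets that is an $(\Omega(\rho(k+1)/k^2),O(\ell\rho(\ell)))$-clustering. If $\rho(k+1)>(1+\epsilon)\rho(k)$ with $0<\epsilon<1$, there are $k$ disjoint sets that form an $(\Omega(\epsilon\rho(k+1)),\rho(k))$-clustering.
\end{theorem}

Before this, Tanaka \cite{Tan12} had obtained a $k$-partitioning that loses a factor $O(3^k)$ in both parameters, assuming a gap of $3^{k+1}$. He repeatedly splits the worst part along its sparsest cut, so his partitions for different $k$ are nested. The local search behind Theorem~\ref{thm:OT} removes the exponential loss by moving vertices between parts, and in doing so it gives up the nesting. This suggests the following question.

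\begin{center}
\emph{Does every graph have one hierarchy whose levels are partitions into expanders,\\ with a loss at level $k$ that is polynomial in $k$?}
\end{center}

\subsection{Related Works}
Let $\lambda_1\leq\dots\leq\lambda_n$ be the eigenvalues of the normalized Laplacian of $G$. Lee, Oveis Gharan and Trevisan \cite{LOT14} related $\rho(k)$ to $\lambda_k$. The sharp form of their upper bound is due to Li \cite{Li26}, who reports that Lau obtained it independently.

\begin{theorem}[\cite{LOT14,Li26}]\label{thm:cheeger}
For every $k\leq n$, \ $\lambda_k/2\leq\rho(k)\leq O(\sqrt{\lambda_k\log(k+1)})$.
\end{theorem}

Sun, Zhang and Zhou \cite{SZZ26} gave nearly linear time versions of the constructions of \cite{OT14}. They also pointed out that the proofs in \cite{OT14} bound $h(P)$, which is how we stated Theorem~\ref{thm:OT}. Manghiuc and Sun \cite{MS21} used a decomposition of this kind to approximate Dasgupta's hierarchical cost on well-clustered graphs. In these works the decomposition is for a single $k$.

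Hierarchies of well-connected sets are central to oblivious routing \cite{Rac02} and dynamic graph algorithms \cite{GRST21}, and they have been used for clustering \cite{HHMRV24}. Their guarantees depend on $n$, and they do not prescribe the number of parts on a level. For metric objectives such as $k$-center and $k$-median, one hierarchy is within a constant factor of the optimum for all $k$ \cite{DL05,LNRW10,AR22}. Example~\ref{ex:price} shows that this fails for the largest conductance of a partition. As far as we know, Tanaka's is the only earlier bound for nested partitions into expanders that depends on $k$ alone.

\subsection{Our Contributions}
\paragraph{Nested Partitions into Expanders}
Our main theorem answers the question above. Logarithms are to base $2$.

\begin{theorem}[Partitioning Theorem]\label{thm:main}
Let $F(k):=40k^9\log(2k)$. Every graph has partitions $\Pi_1,\ldots,\Pi_{n-1}$ of $V$, each equal to or refining the previous one, such that for all $k$ the partition $\Pi_k$ has $\ell_k\leq k$ parts and is a
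\[
\big(\rho(k+1)/F(k),\ F(k)\,\rho(\ell_k)\big)\text{-clustering}.
\]
\end{theorem}

Theorem~\ref{thm:cheeger} and Fact~\ref{fact:dual} give the following consequence. In particular, the hierarchy detects every polynomial gap.

\begin{corollary}
For all $k$, $\Pi_k$ is a $\big(\lambda_{k+1}/(2F(k)),\,O(F(k)\sqrt{\lambda_{k}\log(k+1)})\big)$-clustering. It has exactly $k$ parts whenever $\rho(k+1)>F(k)\rho(k)$.
\end{corollary}

\paragraph{Algorithmic Results}
The construction needs only minimum cuts and approximate sparsest cuts.

\begin{theorem}[Algorithmic Theorem]\label{thm:alg}
If the weights are integers bounded by a polynomial in $n$, a randomized polynomial time algorithm finds, with high probability, partitions as in Theorem~\ref{thm:main} with $F(k)$ replaced by $O(k^9\log^{3/2}n)$.
\end{theorem}

\paragraph{Optimal Bounds with Outliers}
The polynomial loss comes from having to place every vertex in some cluster. Suppose that vertices may be left out, provided that no cluster is hidden among them. Then nesting costs only a constant factor in the worst case. A family of sets is \emph{laminar} if any two members are disjoint or one contains the other.

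\begin{theorem}[Packing Theorem]\label{thm:pack}
There are universal constants $c,C>0$ such that every graph has a laminar family with the following property. For each $k<n$ it contains a subfamily $\cA_k$ of at most $k$ disjoint sets such that
\begin{enumerate}[i)]
\item $\cA_k$ is a $(c\rho(k+1)/\log(2k),\ C\rho(k))$-clustering;
\item every nonempty set disjoint from all members of $\cA_k$ has conductance at least $c\rho(k+1)$;
\item if $\rho(k+1)\geq C\rho(k)$, then $|\cA_k|=k$ and $\cA_k$ is a $(\rho(k+1)/4,\ C\rho(k))$-clustering.
\end{enumerate}
\end{theorem}

\subsection{Tightness of the Theorems}
The first example shows that Theorem~\ref{thm:pack} is optimal, even for one value of $k$.

\begin{example}
Let $G$ be the hypercube $\{0,1\}^d$ with $d\gg\log(2k)$. Subcubes give $\rho(k)\leq\lceil\log k\rceil/d$, and the edge isoperimetric inequality gives $\rho(k+1)\geq\log(k+1)/d$. A family satisfying (ii) is nonempty, and a set $P$ with $\phi(P)\leq C\rho(k)$ has at least two vertices. Split $P$ along a coordinate on which it is not constant. The cut edges form a matching, so $h(P)\leq 1/d\leq\rho(k+1)/\log(k+1)$.
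\end{example}

For partitions, a loss of $\Omega(k)$ is necessary already for one $k$ \cite{OT14}. So Theorem~\ref{thm:main} cannot be improved beyond a polynomial, although we do not claim that the exponent $9$ is optimal. In the next two examples we prescribe volumes by adding loops, after scaling down all weights if necessary. The first of them shows that the exponential loss belongs to Tanaka's recursion and not just to its analysis.

\begin{example}\label{ex:greedy}
Take a path $y_1,\ldots,y_k$ with $w(y_i,y_{i+1})=W^i$ and $\vol(y_i)=M$. Add a vertex $z$ of volume $2^k$, with $w(z,y_i)=2^{k-1-i}$ for $i<k$ and $w(z,y_k)=2$. Let $W$ be large in terms of $k$, and $M$ large in terms of $W$. Then $\rho(k+1)=\phi(z)>1/2$, while $\rho(k)\to0$ as $M\to\infty$.

For $i<k$, a sparsest cut of $\{y_i,\ldots,y_k,z\}$ contains $y_iy_{i+1}$ and no other edge of the path. Since $\sum_{j>i}w(z,y_j)=w(z,y_i)+1$, it separates $y_i$ alone. After $k-1$ steps the recursion is left with the part $\{y_k,z\}$, whose inside conductance is $2^{1-k}$. Keeping $z$ with $y_1$ would have given $1/4$.
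\end{example}

The last example shows that the best partitions for two values of $k$ can be far from nested.

\begin{example}\label{ex:price}
Let $m\geq3$. Take vertices $y_1,\ldots,y_m$ of volume $m$, a vertex $z$ of volume $1$, and a set $X$ of $m^2$ vertices of volume $1$. Join $z$ to each $y_i$ with weight $m$ and to each vertex of $X$ with weight $1$. Make $X$ a clique with edge weights $m/(m^2-1)$. The $(m+1)$-partitioning into $X\cup\{z\}$ and singletons has $\phiout\leq1$. The $(n-1)$-partitioning into $\{z,y_1\}$ and singletons has $\phiout\leq2m$.

Now consider nested partitions with $m+1$ and $n-1$ parts, and suppose that the finer one has $\phiout<m^2$. Then it pairs $z$ with some $y_i$. So the coarse part $P\ni z$ contains $j\geq1$ of the $y_i$, and at least $j$ coarse parts lie inside $X$. If one of these has at most $|X|/2$ vertices, its conductance is at least $m/2$. Otherwise $j=1$ and $t:=|P\cap X|<|X|/2$, whence
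\[
\phi(P)\geq\frac{m(m-1)+mt/2}{m+1+t}\geq\frac m2 .
\]
Thus on one of the two levels nesting costs a factor $m/2=\Omega(\sqrt n)$.
\end{example}

\subsection{Notations}
We write $\delta(X):=w(X,V-X)$, and $\delta_P(X):=w(X,P-X)$ for $X\subseteq P$. If $H$ is obtained from $G$ by deleting edges, then $\delta_H,\phi_H,\rho_H$ are defined with the edges of $H$ and the volumes of $G$. For a partition $\cP$ let $h(\cP):=\min_{P\in\cP}h(P)$.

\begin{fact}[cf.\ {\cite[Lemma 1]{Tan12}}]\label{fact:dual}
If a partition $\cP$ has fewer than $j\leq n$ parts, then $h(\cP)\leq\rho(j)$.
\end{fact}
\begin{proof}
Among $j$ disjoint sets there is one, $S$, that has at most half the volume of every part. It satisfies $\delta(S)\geq\sum_{P\in\cP}\delta_P(S\cap P)\geq h(\cP)\vol(S)$.
\end{proof}

Following \cite{Li26}, a nonempty set $A$ is \emph{$\tau$-stable} if
\begin{equation}\label{eq:stable}
w(X,V-A)\leq w(X,A-X)+\tau\vol(X)\qquad\text{for all }X\subseteq A.
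\end{equation}
Equivalently, $\delta(A)-\delta(A-X)\leq\tau\vol(X)$. A $\tau$-stable set has conductance at most $\tau$. If no subset of $A$ has smaller conductance than $A$, then $A$ is $\phi(A)$-stable. This is the optimality condition of flow-based cut improvement \cite{LR04}.

\subsection{Overview of the Proof}
There are two obvious ways to build a hierarchy, and neither suffices alone. If we split parts from the top down, each split may lose a constant factor, and these factors multiply as in Example~\ref{ex:greedy}. If we merge vertices from the bottom up, the loss depends on the number of objects merged, which is $n$.

We alternate between the two. In one \emph{phase} we refine the current partition into at most $K$ pieces in a single step. The pieces are expanders, and deleting the edges between them changes the remaining cuts by a factor of only $K$, up to an additive term (Lemma~\ref{lem:pieces}). We then fill in the skipped levels by merging pieces along heaviest links, as in Bor\r{u}vka's spanning tree algorithm. This loses about $K^4$ (Lemma~\ref{lem:merge}), but the next phase starts from the pieces, so this loss is not passed on. Finally, we let $K$ grow doubly exponentially, which keeps the product of all earlier values of $K$ polynomial in the last one.

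For the Packing Theorem we choose expanders at geometrically increasing conductance scales, never crossing an earlier set. The danger is that the boundaries chosen at many scales pile up and cut a later cluster to shreds. We prevent this with a forbidden region, recomputed at each scale, where these boundaries are already dense (Lemma~\ref{lem:thin}).

\section{Proof of Partitioning Theorem}
Until Section~\ref{sec:phases} we work in a fixed subgraph $H$ of $G$. Edge weights, stability and inside conductance all refer to $H$.

\subsection{Cores}
Let $\cD$ be a collection of nonempty sets that is closed under taking nonempty subsets. Except in Section~\ref{sec:pack}, it consists of all nonempty sets.

\begin{definition}
Let $\theta>0$ and $\Lambda\geq1$. A \emph{$(\theta,\Lambda)$-system} is a family of disjoint members of $\cD$, called \emph{cores}, such that
\begin{enumerate}[(C1)]
\item every core is $2\theta$-stable;
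\item every core $A$ has $h(A)\geq\theta/\Lambda$;
\item every $X\in\cD$ that is disjoint from all cores has $\phi_H(X)\geq\theta$.
\end{enumerate}
\end{definition}

The next proof adapts the usual halving argument for expander decompositions \cite{KVV04,GRST21}. We measure the size of a set by the number of sparse sets that fit inside it, and this removes the dependence on $n$.

\begin{lemma}\label{lem:cores}
Let $N$ be the largest number of disjoint sets with $\phi_H\leq2\theta$. There is a $(\theta,2\log(2N))$-system, and it has at most $N$ cores.
\end{lemma}
\begin{proof}
Let $N(S)$ be the largest number of disjoint subsets of $S$ with $\phi_H\leq 2\theta$. Let $s(S)$ be the number of binary digits of $N(S)$, with $s(S)=0$ if $N(S)=0$. Put $L:=s(V)$, so $1\leq L\leq\log(2N)$, and let
\[
\tau(S):=\theta\,(2-s(S)/L)\in[\theta,2\theta].
\]
Passing to a subset does not decrease $\tau$. Choose a family of disjoint members of $\cD$ that maximizes
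\begin{equation}\label{eq:psi}
\Psi:=\sum_A\big(\tau(A)\vol(A)-\delta_H(A)\big).
\end{equation}
Adding a set does not increase $\Psi$, which gives (C3). Replacing $A$ by $A-X$, or dropping it if $X=A$, does not increase $\Psi$. Hence $\delta_H(A)-\delta_H(A-X)\leq\tau(A)\vol(X)$, which gives (C1). In particular $\phi_H(A)\leq 2\theta$, so there are at most $N$ cores and each has $N(A)\geq1$.

Now split a core $A$ into nonempty sets $S$ and $T$. As $N(S)+N(T)\leq N(A)$, we may assume $N(S)\leq N(A)/2$. Then $\tau(S)\geq\tau(A)+\theta/L$. Replacing $A$ by $S$ and $T$ does not increase $\Psi$, so $2w(S,T)\geq\theta\vol(S)/L$. This gives (C2).
\end{proof}

\subsection{Pieces}
Fix a $(\theta,\Lambda)$-system $A_1,\ldots,A_\ell$ with $\ell\leq K$, where $K\geq2$. By (C3) applied to $V$ we have $\ell\geq1$. We attach the remaining vertices to the cores as in \cite{OT14}. Choose a partition of $V$ into \emph{pieces} $R_i\supseteq A_i$ that minimizes the weight of the edges between pieces. Then
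\begin{equation}\label{eq:local}
w(X,R_j)\leq\delta_{R_i}(X)\qquad\text{for all }X\subseteq R_i-A_i\text{ and }j\neq i,
\end{equation}
since otherwise we could move $X$ to $R_j$. This is the only property of the choice that we use. Call $X\subseteq R_i$ \emph{light} if $\vol(X\cap A_i)\leq\vol(A_i)/2$. At least one side of every cut of a piece is light.

\begin{lemma}\label{lem:pieces}
For every piece $R$ and every $X\subseteq R$,
\begin{equation}\label{eq:faithful}
\delta_H(X)\leq K\big(\delta_R(X)+2\theta\vol(X)\big).
\end{equation}
If $X$ is light, then also
\begin{equation}\label{eq:light}
\delta_H(X)\leq3K\Lambda\,\delta_R(X)\qquad\text{and}\qquad\theta\vol(X)\leq4K\Lambda\,\delta_R(X).
\end{equation}
In particular $\phi_H(R)\leq2K\theta$ and $h(R)\geq\theta/(4K\Lambda)$, and $R$ is connected in $H$.
\end{lemma}
\begin{proof}
Let $A$ be the core of $R$. Put $X_1:=X\cap A$, $X_0:=X-A$ and $D:=\delta_R(X)+2\theta\vol(X_1)$. By (C1),
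\[
w(X_1,X_0)+w(X_1,V-R)\leq w(X_1,A-X_1)+2\theta\vol(X_1).
\]
Adding $w(X_0,R-X)$ to both sides gives
\begin{equation}\label{eq:D}
\delta_R(X_0)+w(X_1,V-R)\leq D.
\end{equation}
By \eqref{eq:local}, $w(X_0,V-R)\leq(K-1)\delta_R(X_0)$. Therefore
\[
\delta_H(X)=\delta_R(X)+w(X_0,V-R)+w(X_1,V-R)\leq D+(K-1)D=KD,
\]
which proves \eqref{eq:faithful}.

If $X$ is light, then (C2) gives $\theta\vol(X_1)\leq\Lambda\delta_R(X)$, and so $D\leq3\Lambda\delta_R(X)$. This proves the first inequality in \eqref{eq:light}. By (C3), \eqref{eq:local} and \eqref{eq:D},
\[
\theta\vol(X_0)\leq\delta_H(X_0)\leq K\delta_R(X_0)\leq KD\leq3K\Lambda\,\delta_R(X).
\]
Adding the bounds for $X_0$ and $X_1$ proves the second.
\end{proof}

\subsection{Merging the Pieces}
A \emph{link} is a pair of distinct pieces $R,R'$, and its weight is $w(R,R')$. We build partitions $\cT_\ell,\cT_{\ell-1},\ldots$, where $\cT_j$ has $j$ parts. Each part is a union of pieces, one of which is its \emph{root}. For a part $P$, let $\omega(P)$ be the largest weight of a link leaving $P$, or $0$ if there is none. Put
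\[
r(P):=\frac{\omega(P)}{\vol(\text{root of }P)},\qquad r_j:=\max_{P\in\cT_j}r(P).
\]
In $\cT_\ell$ each piece is a part and is its own root. If $r_j>0$, take $P\in\cT_j$ with $r(P)=r_j$ and a heaviest link leaving $P$. Merge $P$ into the part $Q$ at the other end of this link, keeping the root of $Q$. This defines $\cT_{j-1}$. We stop at the index $p$ with $r_p=0$. All parts are connected, so $\cT_p$ is the partition of $H$ into connected components.

\begin{lemma}\label{lem:merge}
For $p\leq j\leq\ell$, every $P\in\cT_j$ has $\phi_H(P)\leq K^2r_j$. For $p\leq j<\ell$,
\[
h(\cT_j)\geq\frac{r_{j+1}}{12K^2\Lambda}.
\]
\end{lemma}
\begin{proof}
The first statement holds because at most $K^2$ links leave $P$.

When $P$ is merged into $Q$ we have $\omega(Q)\geq\omega(P)>0$ and $r(Q)\leq r(P)$. So the root of $Q$ has at least the volume of the root of $P$, and $r(P\cup Q)\leq r(Q)$. It follows that a root is always a largest piece of its part, and that
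\begin{equation}\label{eq:mono}
r_p\leq r_{p+1}\leq\dots\leq r_\ell\leq\max_i\phi_H(R_i)\leq2K\theta .
\end{equation}

\begin{claim}\label{cl:walk}
Let $j<\ell$. Each piece $R$ is joined to the root of its part in $\cT_j$ by a walk of links inside that part. Every link of the walk has weight at least $r_{j+1}\vol(R)$, and at least the weight of any link from $R$ that leaves the part.
\end{claim}
\begin{proof}
We use downward induction, starting from the empty walks in $\cT_\ell$. Suppose that $\cT_j$ arises by merging $P$ into $Q$ along the link between $R'\subseteq P$ and $R''\subseteq Q$. Pieces outside $P$ keep their walks, which remain valid by \eqref{eq:mono}.

For a piece $R\subseteq P$, follow the walk of $R$, then the walk of $R'$ backwards, then the link $R'R''$, and then the walk of $R''$. The link $R'R''$ has weight $\omega(P)$ and leaves both $P$ and $Q$. So by induction every link after the first stage has weight at least $\omega(P)$. This is at least the weight of any link leaving $P$. It is also at least $r_{j+1}\vol(R)$, since the root of $P$ is a largest piece.
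\end{proof}

Let $P\in\cT_j$, and let $Y\subseteq P$ be a union of pieces. We have
\begin{equation}\label{eq:quot}
\min\{\vol(Y),\vol(P-Y)\}\leq K\delta_P(Y)/r_{j+1}.
\end{equation}
Indeed, if both sides are nonempty, let $R$ be a largest piece on the side without the root. That side has volume at most $K\vol(R)$, and the walk of $R$ crosses the cut.

Now let $X\subseteq P$ be arbitrary. For each piece $R\subseteq P$, let $X_R$ be a light one of $X\cap R$ and $R-X$. Then $Y:=X\,\triangle\,\bigcup_RX_R$ is a union of pieces, and $\sum_R\delta_R(X_R)\leq\delta_P(X)$. By \eqref{eq:light} and \eqref{eq:mono},
\begin{align*}
\delta_P(Y)&\leq\delta_P(X)+\sum_R\delta_H(X_R)\leq4K\Lambda\,\delta_P(X),\\
\vol(X\triangle Y)&\leq4K\Lambda\,\delta_P(X)/\theta\leq8K^2\Lambda\,\delta_P(X)/r_{j+1}.
\end{align*}
Together with \eqref{eq:quot} this gives $\min\{\vol(X),\vol(P-X)\}\leq12K^2\Lambda\,\delta_P(X)/r_{j+1}$.
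\end{proof}

\subsection{The Hierarchy}\label{sec:phases}
We take $\Pi_1:=\{V\}$, which has $h(V)=\rho(2)$ and $\phi(V)=0$. So assume $n\geq3$. Put
\[
x_s:=2^{(3/2)^s},\qquad K_s:=\min\{\lfloor x_s\rfloor,n-1\},\qquad\kappa_s:=K_1K_2\cdots K_s,\qquad\kappa_0:=1 .
\]
Start with $\cP_0:=\{V\}$, $H_0:=G$ and an empty list. Run the following phase for $s=1,2,\ldots$, up to and including the first $s$ with $K_s=n-1$.

\begin{enumerate}
\item In $H_{s-1}$, choose a $(\theta_s,\Lambda_s)$-system with at most $K_s$ cores and $\theta_s\geq\rho_{H_{s-1}}(K_s+1)/4$.
\item Let $\cP_s$ be a partition into pieces for this system. Obtain $H_s$ from $H_{s-1}$ by deleting the edges between different pieces.
\item Merge the pieces in $H_{s-1}$, and append $\cT_p,\cT_{p+1},\ldots,\cT_\ell$ to the list in this order. Give $\cT_j$ the \emph{label} $r_{j+1}/(12K_s^2\Lambda_s)$ if $j<\ell$, and give $\cT_\ell=\cP_s$ the label $g_s:=\theta_s/(4K_s\Lambda_s)$.
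\end{enumerate}

By induction, the components of $H_{s-1}$ are the parts of $\cP_{s-1}$, and there are at most $K_s$ of them. Hence $\rho_{H_{s-1}}(K_s+1)>0$. By Lemma~\ref{lem:cores}, step 1 can be carried out with
\[
\theta_s=\rho_{H_{s-1}}(K_s+1)/3,\qquad\Lambda_s=2\log(2K_s).
\]
Since $\cT_p=\cP_{s-1}$, each entry of the list equals or refines the previous entry. A partition may occur several times, with different labels. The graphs $G$ and $H_{s-1}$ agree inside each part of $\cP_{s-1}$. So by Lemmas~\ref{lem:pieces} and~\ref{lem:merge}, every label is a lower bound on the inside conductance of its partition in $G$.

For $2\leq k<n$, let $i=i(k)$ be the first phase with $K_i\geq k$. Call an entry \emph{eligible} for $k$ if it comes from one of the phases $1,\ldots,i$ and has at most $k$ parts. Let $\Pi_k$ be the first eligible entry with the largest label. The eligible entries form an initial segment of the list, which grows with $k$. Hence $\Pi_{k+1}$ equals or refines $\Pi_k$.

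Fix $k$ and put $\Lambda:=\max_{s\leq i}\Lambda_s$. We have $x_{i-1}\leq k$ and $x_1\cdots x_{i-1}\leq x_{i-1}^3$. Therefore
\begin{equation}\label{eq:sizes}
K_i\leq k^{3/2},\qquad\kappa_{i-1}\leq k^3,\qquad K_t<k\ \text{ for }1\leq t<i.
\end{equation}

\begin{claim}\label{cl:transfer}
For $1\leq s\leq i$ and every nonempty $X\subseteq V$,
\[
\phi(X)\leq k^3\phi_{H_{s-1}}(X)+16k^4\Lambda\max_{t<s}g_t,
\]
where an empty maximum is $0$.
\end{claim}
\begin{proof}
Apply \eqref{eq:faithful} to the intersection of $X$ with each piece of phase $t$, and sum. This gives $\phi_{H_{t-1}}(X)\leq K_t(\phi_{H_t}(X)+2\theta_t)$. By induction,
\[
\phi(X)\leq\kappa_{s-1}\phi_{H_{s-1}}(X)+2\sum_{1\leq t<s}\kappa_t\theta_t .
\]
Every $K_t$ is at least $2$, so $\sum_{1\leq t<s}\kappa_t\leq2\kappa_{s-1}\leq2k^3$. Finally, $\theta_t=4K_t\Lambda_tg_t\leq4k\Lambda g_t$.
\end{proof}

\begin{claim}\label{cl:inside}
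$h(\Pi_k)\geq\rho(k+1)/(13k^9\Lambda)$.
\end{claim}
\begin{proof}
Let $g$ be the label of $\Pi_k$. All entries of phases before $i$ are eligible, so $g_t\leq g$ for $t<i$. Consider phase $i$, and write $H:=H_{i-1}$ and $K:=K_i$. In this phase $p<k$.

If $k<\ell$, then $\cT_k$ is eligible, and Lemma~\ref{lem:merge} applied to $\cT_{k+1}$ gives $\rho_H(k+1)\leq K^2r_{k+1}\leq12K^4\Lambda g$. If $k\geq\ell$, then $\cT_\ell$ is eligible, and $\rho_H(k+1)\leq\rho_H(K+1)\leq4\theta_i\leq16K\Lambda g$. By \eqref{eq:sizes}, in both cases $\rho_H(k+1)\leq12k^6\Lambda g$. Applying Claim~\ref{cl:transfer} to sets that attain $\rho_H(k+1)$, we get
\[
\rho(k+1)\leq(12k^9+16k^4)\Lambda g\leq13k^9\Lambda\,h(\Pi_k).\qedhere
\]
\end{proof}

\begin{claim}\label{cl:outside}
Every $P\in\Pi_k$ has $\phi(P)\leq13k^9\Lambda\,\rho(\ell_k)$.
\end{claim}
\begin{proof}
Let $j:=\ell_k$. The case $j=1$ is trivial. Otherwise, let $s\leq i$ be the first phase in which the partition $\Pi_k$ occurs. In that phase it is $\cT_j$ with $j>p$. The partitions $\cT_{j-1}$ and $\cP_t$ for $t<s$ have fewer than $j$ parts. So by Fact~\ref{fact:dual} their labels are at most $\rho(j)$. In particular, Lemma~\ref{lem:merge} gives
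\[
\phi_{H_{s-1}}(P)\leq K_s^2r_j\leq12K_s^4\Lambda\,\rho(j)\leq12k^6\Lambda\,\rho(j).
\]
By Claim~\ref{cl:transfer}, $\phi(P)\leq(12k^9+16k^4)\Lambda\,\rho(j)$.
\end{proof}

Since $\Lambda=2\log(2K_i)\leq3\log(2k)$, the last two claims prove Theorem~\ref{thm:main}.

\section{Proof of Algorithmic Theorem}
Claims~\ref{cl:inside} and~\ref{cl:outside} hold for any values of $\Lambda_s$. The merging and the labels are computable in polynomial time. So it suffices to implement steps 1 and 2 of a phase with $\Lambda_s=O(\log^{3/2}n)$. Write $H:=H_{s-1}$ and $K:=K_s$.

We use two subroutines. A cut function plus an additive function can be minimized over the subsets of a given set with one minimum cut. Also, the algorithm of Arora, Rao and Vazirani \cite{ARV09} finds a cut of a set $A$ whose ratio is within a factor $\alpha=O(\sqrt{\log n})$ of $h(A)$. To account for volumes there, replace each vertex $v$ by $\vol(v)$ copies joined by very heavy edges.

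\paragraph{Cores for a given $\theta$.}
Let $\theta\leq1$ be a power of $2$. In the proof of Lemma~\ref{lem:cores}, redefine $s(S)$ as the number of binary digits of $\vol(S)$, so that $L=O(\log n)$. It is still true that $\tau$ does not decrease on subsets, and that one side of every split gains at least $\theta/L$. Start from the empty family, and make the following moves for as long as one applies.
\begin{enumerate}[a)]
\item If a subset $X$ of a core violates \eqref{eq:stable} with $\tau=2\theta$, remove $X$ from that core.
\item If a set $X$ disjoint from all cores has $\delta_H(X)<\theta\vol(X)$, make it a core.
\item If the second subroutine finds a cut of a core with ratio below $\theta/(2L)$, split the core along it.
\end{enumerate}
The first subroutine detects (a) and (b). By the computations in Lemma~\ref{lem:cores}, each move strictly increases the potential \eqref{eq:psi}. The potential is an integer multiple of $\theta/L$ and is at most $2\theta\vol(V)$. So there are at most $2L\vol(V)$ moves, and the final family is a $(\theta,2\alpha L)$-system.

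\paragraph{Choosing $\theta$.}
Try $\theta=1,1/2,1/4,\ldots$, and stop as soon as the system has at most $K$ cores. If $\theta=1$, then $\rho_H(K+1)\leq\theta$. Otherwise the previous attempt produced $K+1$ disjoint sets with $\phi_H\leq4\theta$. In both cases $\theta\geq\rho_H(K+1)/4$. The search ends at the latest when $2\theta<\rho_H(K+1)$. Since $\rho_H(K+1)\geq1/\vol(V)$, there are $O(\log n)$ attempts.

\paragraph{Pieces.}
Start with any partition that extends the cores. While \eqref{eq:local} fails, find a violating set with the first subroutine and move it. Each move lowers the weight between pieces by at least $1$, so there are at most $\vol(V)$ moves. This proves Theorem~\ref{thm:alg}.

\section{Proof of Packing Theorem}\label{sec:pack}
In this section all quantities refer to $G$. Let $\cC$ be a partition of $V$, whose parts we call \emph{cells}. Let $e_\cC(X)$ be the weight of the edges that have both ends in $X$ and join different cells. We say that $\cC$ is \emph{$\beta$-thin} if
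\[
e_\cC(X)\leq2\delta(X)+\beta\vol(X)\qquad\text{for all }X\subseteq V.
\]
A thin partition cannot cut a sparse set into fragments that all have large conductance. The point of the next lemma is that the coefficient $2$ does not grow when the partition is refined.

\begin{lemma}\label{lem:thin}
Let $\cC$ be $\beta$-thin and let $\sigma\geq\beta$. There is a set $Z\subseteq V$ with the following properties, where a nonempty set is called \emph{allowed} if it lies in one cell and is disjoint from $Z$.
\begin{enumerate}[1)]
\item Every set $B$ with $7\phi(B)+2\beta<\sigma$ contains an allowed set of conductance less than $\sigma$.
\item Let $A_1,\ldots,A_m$ be disjoint allowed $\tau$-stable sets. Let $\cC'$ be obtained by removing each $A_i$ from its cell and making it a new cell. Then $\cC'$ is $(\sigma+\tau)$-thin.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $e:=e_\cC$. Consider capacities $u$ on the edges with $w\leq u\leq2w$, and put
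\[
f_u(X):=u(X,V-X)+\sigma\vol(X)-e(X).
\]
The choice $u=2w$ makes $f_u$ nonnegative. Among all choices with $f_u\geq0$, fix one of minimum total capacity, and write $f:=f_u$. Since $e$ is supermodular, $f$ is submodular. As $f\geq0$ and $f(\emptyset)=0$, the sets on which $f$ vanishes are closed under union. Let $Z$ be the largest of them.

An edge with $u>w$ must leave some set on which $f$ vanishes, or we could lower its capacity. It therefore has an endpoint in $Z$. In other words,
\begin{equation}\label{eq:spare}
u=w\quad\text{on all edges with both ends outside }Z.
\end{equation}

We first prove (2). For any $X$, stability and $f(X)\geq0$ give
\begin{align*}
e_{\cC'}(X)&\leq e(X)+\sum_iw(X\cap A_i,V-A_i)\\
&\leq u(X,V-X)+\sum_iw(X\cap A_i,A_i-X)+(\sigma+\tau)\vol(X).
\end{align*}
The edges in the last sum are distinct edges leaving $X$, and they have $u=w$ by \eqref{eq:spare}. So the first two terms add up to at most $2\delta(X)$.

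For (1), put $I:=B\cap Z$ and $Y:=B-Z$. We have
\[
0\leq f(Z-B)-f(Z)=u(I,Z-B)-u(I,V-Z)-\sigma\vol(I)+e(Z)-e(Z-B).
\]
Here $u(I,Z-B)\leq2w(I,V-B)$ and $u(I,V-Z)\geq w(I,Y)$. Also $e(Z)-e(Z-B)\leq e(I)+w(I,V-B)$. Thus
\[
w(I,Y)\leq3w(I,V-B)+e(I)-\sigma\vol(I).
\]
Using $e(I)+e(Y)\leq e(B)$ and then thinness, we obtain
\begin{align*}
\sum_{Q\in\cC}\delta(Y\cap Q)&=w(Y,V-B)+w(I,Y)+2e(Y)\\
&\leq3\delta(B)+2e(B)-\sigma\vol(I)\\
&\leq7\delta(B)+2\beta\vol(B)-\sigma\vol(I)\ <\ \sigma\vol(Y).
\end{align*}
So some $Y\cap Q$ is nonempty and has conductance less than $\sigma$.
\end{proof}

We now construct the family. Put $\sigma_t:=13^t$, and let $t$ increase through the integers with $10^{-4}\rho(2)\leq\sigma_t\leq10^4$. Start with the family $\{V\}$ and the partition $\{V\}$. Before step $t$ the partition will be $3\sigma_{t-1}$-thin, and every set chosen so far will be a union of cells.

At step $t$, apply Lemma~\ref{lem:thin} with $\beta=3\sigma_{t-1}$ and $\sigma=\sigma_t$. By its first conclusion,
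\begin{equation}\label{eq:allowed}
\text{every $B$ with $\phi(B)<\sigma_{t-1}$ contains an allowed set of conductance less than $\sigma_t$.}
\end{equation}
Choose the sets of \emph{level} $t$ as follows.
\begin{itemize}
\item If $t$ is even, take a largest family of disjoint sets of conductance less than $\sigma_{t-1}$. In each of them choose an allowed subset of minimum conductance. By \eqref{eq:allowed}, the chosen sets are $\sigma_t$-stable.
\item If $t$ is odd, choose the cores given by Lemma~\ref{lem:cores} for $H=G$ and $\theta=\sigma_t$, with $\cD$ the collection of allowed sets.
\end{itemize}
In both cases the chosen sets are disjoint, allowed and $2\sigma_t$-stable. Add them to the family and make them cells. By Lemma~\ref{lem:thin} the new partition is $3\sigma_t$-thin, so the construction can continue. Each new set lies in one old cell, so it is contained in or disjoint from every earlier set. The family is therefore laminar.

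It remains to choose $\cA_k$. Put $C:=2\cdot13^3$ and $c:=1/C$. Take $\cA_1:=\{V\}$. For $k\geq2$ there are two cases.

\begin{description}
\item[Case 1: $\rho(k+1)\geq C\rho(k)$.]
Let $\cA_k$ be the even level $t$ with $\sigma_{t-3}\leq\rho(k)<\sigma_{t-1}$. It has at least $k$ sets, and their conductances are less than $\sigma_t\leq13^3\rho(k)\leq\rho(k+1)/2$. So it has exactly $k$ sets, and any set disjoint from them has conductance at least $\rho(k+1)$.

Split $A\in\cA_k$ into nonempty sets $S$ and $T$. With the other members of $\cA_k$ they form $k+1$ disjoint sets. So one of them, say $S$, has conductance at least $\rho(k+1)$. By stability,
\[
\rho(k+1)\vol(S)\leq\delta(S)\leq2w(S,T)+\sigma_t\vol(S).
\]
Hence $h(A)\geq\rho(k+1)/4$.

\item[Case 2: $\rho(k+1)<C\rho(k)$.]
Let $\cA_k$ be the odd level $t$ with $2\sigma_t<\rho(k+1)\leq2\sigma_{t+2}$. Then $N\leq k$ in Lemma~\ref{lem:cores}. So $\cA_k$ has at most $k$ sets, and each of them satisfies
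\[
\phi(A)\leq2\sigma_t<C\rho(k),\qquad h(A)\geq\frac{\sigma_t}{2\log(2k)}\geq\frac{c\rho(k+1)}{\log(2k)}.
\]
By \eqref{eq:allowed} and (C3), every nonempty set disjoint from all of them has conductance at least $\sigma_{t-1}\geq c\rho(k+1)$.
\end{description}
This proves Theorem~\ref{thm:pack}.

\section{Concluding Remarks}
Partitions into expanders can be chosen consistently for all $k$, with a loss that is polynomial in $k$ and independent of the size of the graph. With outliers, the optimal loss is logarithmic, as it is for a single $k$.

For partitions the best exponent lies between $1$ and $9$, and we have not determined it. Of our exponent, $3$ is inherited from earlier phases and $6$ comes from the last one. Example~\ref{ex:price} shows that nesting can be expensive on a particular graph, but we know of no graph on which it forces a loss superlinear in $k$. It would also be interesting to know whether the partitions can be made to have exactly $k$ parts at every constant gap, as the families of Theorem~\ref{thm:pack} do.

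\begin{thebibliography}{HHMRV24}
\bibitem[AR22]{AR22} A.~Arutyunova and H.~R\"oglin. The price of hierarchical clustering. arXiv:2205.01417, 2022.
\bibitem[ARV09]{ARV09} S.~Arora, S.~Rao and U.~Vazirani. Expander flows, geometric embeddings and graph partitioning. \emph{J. ACM} 56(2), 2009.
\bibitem[DL05]{DL05} S.~Dasgupta and P.~M. Long. Performance guarantees for hierarchical clustering. \emph{J. Comput. Syst. Sci.} 70(4), 2005.
\bibitem[GRST21]{GRST21} G.~Goranci, H.~R\"acke, T.~Saranurak and Z.~Tan. The expander hierarchy and its applications to dynamic graph algorithms. In \emph{SODA}, 2021.
\bibitem[HHMRV24]{HHMRV24} K.~Hanauer, M.~Henzinger, R.~M\"unk, H.~R\"acke and M.~V\"otsch. Expander hierarchies for normalized cuts on graphs. arXiv:2406.14111, 2024.
\bibitem[KVV04]{KVV04} R.~Kannan, S.~Vempala and A.~Vetta. On clusterings: good, bad and spectral. \emph{J. ACM} 51(3), 2004.
\bibitem[Li26]{Li26} Y.~Li. A sharp higher-order Cheeger inequality. arXiv:2609.35369, 2026.
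\bibitem[LNRW10]{LNRW10} G.~Lin, C.~Nagarajan, R.~Rajaraman and D.~P. Williamson. A general approach for incremental approximation and hierarchical clustering. \emph{SIAM J. Comput.} 39(8), 2010.
\bibitem[LOT14]{LOT14} J.~R. Lee, S.~Oveis Gharan and L.~Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. \emph{J. ACM} 61(6), 2014.
\bibitem[LR04]{LR04} K.~Lang and S.~Rao. A flow-based method for improving the expansion or conductance of graph cuts. In \emph{IPCO}, 2004.
\bibitem[MS21]{MS21} B.-A. Manghiuc and H.~Sun. Hierarchical clustering: $O(1)$-approximation for well-clustered graphs. In \emph{NeurIPS}, 2021.
\bibitem[OT14]{OT14} S.~Oveis Gharan and L.~Trevisan. Partitioning into expanders. In \emph{SODA}, 2014. arXiv:1309.3223.
\bibitem[R\"ac02]{Rac02} H.~R\"acke. Minimizing congestion in general networks. In \emph{FOCS}, 2002.
\bibitem[SM00]{SM00} J.~Shi and J.~Malik. Normalized cuts and image segmentation. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 22(8), 2000.
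\bibitem[SZZ26]{SZZ26} H.~Sun, Y.~Zhang and Y.~Zhou. Faster cluster decomposition with stronger bi-criteria guarantee. arXiv:2611.06008, 2026.
\bibitem[Tan12]{Tan12} M.~Tanaka. Multi-way expansion constants and partitions of a graph. arXiv:1112.3434.
\end{thebibliography}
\end{document}
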